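\documentclass{article}
\usepackage{algorithm}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\numberwithin{equation}{section}
\usepackage[margin=2.4cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\reals}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\sign}{sign}

\title{Universal Gradient Methods for Growing H\"older Smooth Finite Sums:\\ Near-Optimal Rates and a Threshold at Degree One Third}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convex Lipschitz losses with H\"older continuous gradients of degree $v\in[0,1]$ arrive one at a time, in an arbitrary order fixed in advance. After each arrival a method may evaluate $B$ gradients of individual losses. It must then output an approximate minimizer of the average of all losses so far plus a known strongly convex regularizer. We determine, up to a logarithmic factor, the minimax expected error after about $n$ arrivals in Euclidean spaces of unrestricted dimension. The result covers every $v$, every condition number $\kappa\ge1$ and every $B\le n/8$. A single method, which knows neither $v$ nor the H\"older constant, attains all these rates up to that factor. The lower bound holds for all randomized first-order methods.

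The rate changes its nature at $v=1/3$. For fixed $\kappa$ and $v>1/3$, one gradient per arrival keeps the error at the statistical level $O(1/n)$. For $v<1/3$, the optimal error with a constant budget is $\Theta(n^{-2(1+v)/(3-v)})$, and the level $1/n$ costs $\Theta(n^{(1-3v)/(2+2v)})$ gradients per arrival.
\end{abstract}

\section{Introduction and problem statement}

The cost of minimizing a fixed finite sum of smooth convex functions is well understood. Variance reduction and acceleration~\cite{svrg,katyusha} nearly match the lower bounds of~\cite{ws}. Many losses, however, are only H\"older smooth:
\begin{equation}\label{eq:holder}
\|\nabla g(x)-\nabla g(y)\|\le M_v\|x-y\|^v\qquad(x,y\in\reals^p).
\end{equation}
Here $0\le v\le1$, the norm is Euclidean, and for $v=0$ the inequality is required of all subgradients. Nesterov's universal methods~\cite{nesterov} handle such functions without knowing $v$ or $M_v$. Rodomanov, Jiang and Stich~\cite{rjs} gave a universal accelerated variance-reduced method for a fixed sum.

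Shi and Liu~\cite{shiliu} brought universal methods to regularized H\"older sums whose terms arrive in succession. One of their examples is a service center that must be relocated as new sites open. Their online bounds control the losses paid along a sequence of iterates, and their stochastic method treats a fixed sum. Neither says how well one can keep solving the problem formed by \emph{all the data received so far}. That is the question of this paper.

In round $t=1,2,\dots$ a loss $g_t$ arrives, and the objective becomes
\begin{equation}\label{eq:problem}
f_t(x):=\frac1t\sum_{i=1}^t g_i(x)+h(x),\qquad f_t^*:=\min_x f_t(x).
\end{equation}
We call the problem \emph{admissible} if the following conditions hold.
\begin{itemize}
\item Each $g_i:\reals^p\to\reals$ is convex and $G$-Lipschitz, and satisfies~\eqref{eq:holder}.
\item The sequence $(g_i)$ is arbitrary, but is fixed before the method is run.
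\item The regularizer $h$ is known, proper, closed and $\mu$-strongly convex with $\mu>0$. It may encode constraints.
\end{itemize}
The condition number is $\kappa:=M_vG^{v-1}\mu^{-v}$. We assume $\kappa\ge1$, which can always be arranged by enlarging $M_v$.

In round $t$, an oracle \emph{call} names an index $i\le t$ and a point $x$, and returns $g_i(x)$ and $\nabla g_i(x)$. At kinks the oracle uses a fixed measurable selection of subgradients. A method has \emph{budget} $B$ if it makes at most $B$ calls in each round before it outputs $x_t$. Other computations are not counted. For given $v,M_v,G,\mu$, the minimax error is
\begin{equation}\label{eq:minimax}
\mathcal R(n,B):=\inf_{\text{methods with budget }B}\ \ \sup_{\text{admissible problems}}\ \ \max_{n<t\le2n}\E\bigl[f_t(x_t)-f_t^*\bigr],
\end{equation}
where methods may be randomized and the dimension $p$ is unrestricted. The natural benchmark is $G^2/(\mu n)$. For independent samples, this is the order of the standard bound on the statistical error of the exact minimizer~\cite{ssss}.

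The closest earlier work is by Mavrothalassitis, Skoulakis, Dadi and Cevher~\cite{continual}, who introduced this task under the name \emph{continual finite-sum minimization}. For smooth strongly convex losses on a compact set, they reach accuracy $\epsilon$ on $n$ prefixes with $\widetilde O(n\epsilon^{-1/3}+\epsilon^{-1/2})$ calls. At the benchmark accuracy this is about $n^{1/3}$ calls per round. They also show that no linear-span method has complexity $O(n\epsilon^{-\alpha})$ with $\alpha<1/4$. We know of no matching bounds for $v<1$.

We prove that, for $n$ a power of two and $1\le B\le n/8$,
\begin{equation}\label{eq:main}
c\,\frac{G^2}{\mu}\,\eps_v(n,B)\ \le\ \mathcal R(n,B)\ \le\ C\,\frac{G^2}{\mu}\,\eps_v(n,B)\log^4 n
\end{equation}
with absolute constants $c,C>0$. The rate is
\begin{equation}\label{eq:rate}
\eps_v(n,B):=\min\Bigl\{(nB)^{-2/3},\ \Bigl(\frac{\kappa^2}{n^{1+v}B^{1+3v}}\Bigr)^{\frac2{3+v}},\ \chi_v\Bigr\},
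\end{equation}
where
\[
\chi_v:=\begin{cases}
\Bigl(\dfrac{\kappa^2}{(nB)^{1+v}}\Bigr)^{\frac2{3-v}}, & 0\le v\le\frac13,\\[3mm]
\min\Bigl\{\dfrac{\kappa^{1/(2v)}}{nB},\ \dfrac{\kappa^{2/(1+v)}}{nB^{4v/(1+v)}}\Bigr\}, & \frac13<v\le1.
\end{cases}
\]
The upper bound comes from one method whose only inputs are $h$, $B$ and the length $G/\mu$. If $v\notin\{1/3,1\}$ and the method may use $v$ and $\kappa$, the logarithm can be replaced by a constant depending on $v$.

For fixed $\kappa$ and $B$, the rate~\eqref{eq:rate} is of order $1/n$ when $v\ge1/3$. When $v<1/3$ it is of order $n^{-2(1+v)/(3-v)}$, which is $n^{-2/3}$ for nonsmooth losses. So for $v>1/3$, keeping every prefix solved to the benchmark accuracy takes no more calls than reading each loss once. For $v<1/3$ it takes polynomially more, although a \emph{single} prefix can be solved to that accuracy with $O(n)$ stochastic subgradients~\cite{jn}.

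Section~\ref{sec:method} presents the method and its guarantee. Section~\ref{sec:lower} gives the lower bound and the threshold, and Section~\ref{sec:conclusions} lists what remains open. Proofs and two applications are in the appendix.

\subsection{Notations and lemmas}

Measuring $x$ in units of $G/\mu$ and function values in units of $G^2/\mu$ gives $G=\mu=1$ and $M_v=\kappa$. We use this normalization in all lemmas and proofs. Put
\[
\beta:=\frac{2v}{1+v},\qquad \Lambda:=\kappa^{\frac2{1+v}},\qquad V(\delta):=\min\{1,\Lambda\delta^\beta\},\qquad
\sigma^2(\rho):=\frac{V(\min\{\rho^2,\rho/B\})}{nB\rho}.
\]
The function $V$ is nondecreasing, and
\begin{equation}\label{eq:V}
V(s\delta)\le s^\beta V(\delta)\le sV(\delta)\quad(s\ge1),\qquad V(\delta)\ge\delta\quad(0<\delta\le1).
\end{equation}
The proofs use the rate in the following form.

\begin{lemma}\label{lem:rate}
For $n,B\ge1$ we have $\eps_v(n,B)=\max_{\rho>0}\min\{\rho^2,\sigma^2(\rho)\}\ge 1/(nB^2)$. The rate is nonincreasing in $n$ and $B$, and doubling either of them divides it by at most $4$.
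\end{lemma}

Write $D_g(x,y):=g(x)-g(y)-\ip{\nabla g(y)}{x-y}$. The next lemma is the usual approximate cocoercivity of H\"older gradients; compare~\cite{nesterov,rjs}.

\begin{lemma}\label{lem:coco}
For every loss $g_i$, all $x,y$, all choices of subgradients and all $\delta>0$,
\[
\|\nabla g_i(x)-\nabla g_i(y)\|^2\le4V(\delta)\bigl(1+D_{g_i}(x,y)/\delta\bigr).
\]
\end{lemma}

It is convenient to let time be continuous. For real $\tau>0$ define
\[
\bar g_\tau:=\frac1\tau\int_0^\tau g_{\lceil s\rceil}\,ds,\qquad f_\tau:=\bar g_\tau+h,\qquad e_\tau(x):=\sqrt{2\,(f_\tau(x)-f_\tau^*)}.
\]
This agrees with~\eqref{eq:problem} at integers. By $\nabla\bar g_\tau$ we mean the same average of the oracle's subgradients. To \emph{draw an index from} $(\tau',\tau]$ is to take $\lceil U\rceil$ for a fresh uniform point $U$ of that interval.

\begin{lemma}\label{lem:drift}
Let $x\in\operatorname{dom}h$, $0<\tau'\le\tau$ and $R>0$. Then
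\[
e_\tau(x)\le e_{\tau'}(x)+2(1-\tau'/\tau),\qquad
\min_{\|w-x\|\le R}e_\tau(w)^2\le e_\tau(x)\,(e_\tau(x)-R)_+ .
\]
Moreover, the point $x_h:=\argmin h$ satisfies $e_\tau(x_h)\le1$.
\end{lemma}

The last lemma is a composite form of the scale-free regret bound of Orabona and P\'al~\cite{op}.

\begin{lemma}\label{lem:da}
Let $\psi_1,\dots,\psi_K$ be closed convex functions with a common domain containing $z_0$. Let $\zeta_1,\dots,\zeta_K$ be vectors, let $S_k:=\sum_{j\le k}\|\zeta_j\|^2$, and let
\[
x_k\in\argmin_{\|x-z_0\|\le R}\Bigl\{\sum_{j\le k}\psi_j(x)+\sum_{j<k}\ip{\zeta_j}{x}+\frac{\sqrt{S_{k-1}}}{2R}\|x-z_0\|^2\Bigr\}.
\]
Then every $w$ in the domain with $\|w-z_0\|\le R$ satisfies
\[
\sum_{k=1}^K\bigl[\psi_k(x_k)-\psi_k(w)+\ip{\zeta_k}{x_k-w}\bigr]\le4R\sqrt{S_K}.
\]
\end{lemma}

\section{Continual Universal Gradient Method}\label{sec:method}

The continual universal gradient (CUG) method works on many time scales at once. A slow scale follows the large movements of the minimizer and uses many samples. It hands a point and a gradient estimate to the next faster scale, which corrects both inside a smaller ball. Some scales are too fast to be useful, but their balls are small enough that they do little harm. For this reason the method never has to identify the right scale, which depends on $v$.

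\subsection{One job}

A \emph{job} receives a point and a gradient estimate for $f_{\tau'}$, and produces such a pair for $f_\tau$, where $0\le\tau'<\tau\le2n$. Its parameters $K$ and $n$ are powers of two. We call the job \emph{exact} if $K\ge n$ and \emph{sampled} otherwise. A sampled job has $T=1$ below.

\begin{algorithm}[H]
\caption{One job}\label{alg:job}
\textbf{Input}: times $\tau'<\tau$, a scale $\rho$, integers $K,n$, a point $z_0\in\operatorname{dom}h$ and a vector $u'$.

1: Set $m=\min\{K,n\}$, $T=K/m$, $R=64\rho\,G/\mu$, $A_j=(1+3j)^2$, $\alpha_j=A_j-A_{j-1}$, $\phi\equiv0$, $S=0$.

2: \textbf{for} $j=1,\dots,T$ \textbf{do}

3: \quad If the job is exact, set $u=\nabla\bar g_\tau(z_{j-1})$. Otherwise set $u=\frac{\tau'}\tau u'+(1-\frac{\tau'}\tau)\hat u$, where $\hat u$ is the mean of $\nabla g_i(z_0)$ over $K$ indices drawn from $(\tau',\tau]$.

4: \quad \textbf{repeat} $m$ times

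5: \qquad $\phi\leftarrow\phi+\alpha_j(\ip u\cdot+h)$, and $x\leftarrow\argmin_{\|x-z_0\|\le R}\{\phi(x)+\frac{\sqrt S}{2R}\|x-z_0\|^2\}$.

6: \qquad $y\leftarrow(A_{j-1}z_{j-1}+\alpha_jx)/A_j$. Draw $i$ from $(0,\tau]$ and set $\zeta=\alpha_j(\nabla g_i(y)-\nabla g_i(z_{j-1}))$.

7: \qquad $\phi\leftarrow\phi+\ip\zeta\cdot$, and $S\leftarrow S+\|\zeta\|^2$.

8: \quad Let $z_j$ be the mean of these $m$ points $y$.

9: \textbf{end for}

10: If the job is exact, set $u^+=\nabla\bar g_\tau(z_T)$. Otherwise let $u^+$ be $u$ plus the mean of $\nabla g_i(z_T)-\nabla g_i(z_0)$ over $K$ indices drawn from $(0,\tau]$.

\textbf{Output}: $(z_T,u^+)$.
\end{algorithm}

A sampled job makes $5K$ calls. An exact job makes at most $2K+2n(T+1)\le6K$ calls.

\subsection{The schedule and its convergence analysis}

Round $B$ down to a power of two. Calls are made in \emph{slots}. Slot $k=1,2,\dots$ occurs at time $k/B$ and belongs to round $\lceil k/B\rceil$. For each power of two $n\ge\max\{n_0,B/2\}$, where $n_0$ is a large absolute constant, \emph{epoch} $n$ produces the outputs for $n<t\le2n$. In the earlier rounds the method outputs $x_h$.

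Epoch $n$ has levels $\ell=0,\dots,L$, where $L:=\lceil\log_2(B\sqrt n)\rceil$. One level $\ell^*$ is the \emph{focus}; by default $\ell^*=\log_2B$. Let $w_\ell$ be the largest number of the form $2^{-i}$ not exceeding
\[
\frac14\Bigl(\frac1{L+1}+\frac1{(1+|\ell-\ell^*|)^2}\Bigr),
\qquad\text{and put}\qquad \rho_\ell:=2^{-\ell},\qquad K_\ell:=\frac{nB\rho_\ell w_\ell}{64}.
\]
Then $\sum_\ell w_\ell\le1$. Also $K_\ell\ge\sqrt n/(1024(L+1))\ge1$ when $n_0$ is large, because $B\le2n$.

Successive epochs use the even and the odd slots alternately. Within the slots of its epoch, level $\ell$ receives one residue class modulo $2/w_\ell$. These classes can be chosen disjoint by Kraft's inequality: take a prefix-free code with word lengths $\log_2(1/w_\ell)$, and read its words as low-order binary digits.

\begin{algorithm}[H]
\caption{CUG, epoch $n$}\label{alg:cug}
1: \textbf{for} each level $\ell$ and each dyadic subinterval $I=(s,s+n\rho_\ell]$ of $(n,2n]$ \textbf{do}

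2: \quad Set $\tau_I=s-n\rho_\ell/2$.

3: \quad If $\ell=0$, set $\tau'=0$ and $(z_0,u')=(x_h,0)$. Otherwise let $I'$ be the parent of $I$, set $\tau'=\tau_{I'}$, and let $(z_0,u')$ be the output of the job of $I'$.

4: \quad Run Algorithm~\ref{alg:job} with $\tau=\tau_I$, $\rho=\rho_\ell$ and $K=K_\ell$. Use the slots of level $\ell$ in the time window $(\tau_I,\tau_I+n\rho_\ell/4]$.

5: \textbf{end for}

\textbf{Output}: in round $t\in(n,2n]$, the point produced by the job of the level-$L$ interval containing $t$.
\end{algorithm}

\begin{theorem}\label{thm:upper}
CUG makes at most $B$ calls in every round. For every admissible problem, every $v\in[0,1]$ and $\kappa\ge1$ for which it is admissible, every choice of the focus levels and every $t\ge B$,
\begin{equation}\label{eq:upper}
\E\bigl[f_t(x_t)-f_t^*\bigr]\le C\log^4(2t)\,\frac{G^2}\mu\,\eps_v(t,B),
\end{equation}
where $C$ is an absolute constant. The factor $C\log^4(2t)$ can be replaced
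\begin{enumerate}
\item[(a)] by a constant depending only on $v$ and $\kappa$, if $1/3<v<1$ and the default focus is used;
\item[(b)] by a constant depending only on $v$, if $v\notin\{1/3,1\}$ and the focus of epoch $n$ is chosen suitably from $v$, $\kappa$, $n$ and $B$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Three comments may help in reading it.

\begin{remark}[Where $1/3$ comes from]
Suppose that the sum grows by a fraction $\rho\le1/B$. The old minimizer then has error $O(\rho^2)$, by Lemma~\ref{lem:drift}. By Lemma~\ref{lem:coco}, the gradients of the individual losses at the minimizer move by $O(\rho^\beta)$ in root mean square. About $nB\rho$ calls are available to measure the mean of this movement, which leaves a squared error of order $\rho^{2\beta-1}/(nB)$. Slow scales dominate if $\beta>1/2$, that is, if $v>1/3$. Fast scales dominate if $v<1/3$.
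\end{remark}

\begin{remark}[Earlier ideas]
The inner loop of Algorithm~\ref{alg:job} is a variant of accelerated SVRG with adaptive steps~\cite{katyusha,joulani,rjs}. The recursive gradient estimate is in the spirit of SARAH~\cite{sarah}. Spreading samples over scales comes from multilevel Monte Carlo for parametric integration, where a critical smoothness also occurs~\cite{heinrich}. Dyadic time intervals are standard in continual counting~\cite{dwork}, and shrinking balls are used to adapt to unknown parameters in~\cite{jn}. The difficulty here is that the estimates and the points at which they are taken depend on each other. In addition, for $v<1$ the error is not bounded by a multiple of the squared distance to the minimizer.
\end{remark}

\begin{remark}[The smooth end]
Let $v=1$, let $\kappa$ be fixed, and normalize $G=\mu=1$. Then~\eqref{eq:upper} is $\widetilde O(1/(tB^2))$. The bound of~\cite{continual}, proved in a slightly different smooth model, corresponds to an error $\widetilde O(1/B^3)$. There is no conflict with the lower bound of that paper, which excludes estimates $O(n\epsilon^{-\alpha})$, $\alpha<1/4$, that hold at \emph{all} accuracies.
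\end{remark}

\section{Lower Bound for Randomized Methods}\label{sec:lower}

The lower bound allows the method more freedom than CUG uses. It may know all parameters, query arbitrary points, use function values, and distribute its calls over the rounds as it likes.

\begin{theorem}\label{thm:lower}
Let $v\in[0,1]$, $G,\mu>0$ and $\kappa\ge1$. Let $n$ be a power of two and let $1\le B\le n/8$. There is a dimension $p=n^{O(1)}$ with the following property. For every randomized method that makes at most $2nB$ calls in the first $2n$ rounds, there are an admissible problem with $h(x)=\frac\mu2\|x\|^2$ and a round $t\in(n,2n]$ such that
\[
\E\bigl[f_t(x_t)-f_t^*\bigr]\ge c\,\frac{G^2}\mu\,\eps_v(n,B),
\]
where $c>0$ is an absolute constant.
\end{theorem}

In the hard instance, the first $n$ losses contain many independent subproblems, each locked by a hidden direction. The later losses are linear. They reveal these directions one at a time and push the minimizer into the corresponding subproblem. The method must therefore return to the old losses again and again.

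Each subproblem consists of smoothed chains of the kind used in~\cite{ny,gn}, with random hidden vectors as in~\cite{ws}. The small norm terms that neutralize distant queries follow~\cite{garg}. The proof is in Appendix~\ref{app:lower}.

Theorems~\ref{thm:upper} and~\ref{thm:lower} give~\eqref{eq:main}, and also the following threshold.

\begin{corollary}\label{cor:threshold}
Fix $v$, $G$, $\mu$ and $\kappa\ge1$, and let $n\to\infty$ through powers of two.
\begin{enumerate}
\item[(a)] If $v>1/3$, then $\mathcal R(n,B)=\Theta(1/n)$ for each fixed $B$. CUG with $B=1$ and the default focus has expected error $O(1/t)$ in every round $t$.
\item[(b)] If $v<1/3$, then $\mathcal R(n,B)=\Theta(n^{-2(1+v)/(3-v)})$ for each fixed $B$. The least budget for which $\mathcal R(n,B)\le G^2/(\mu n)$ is $\Theta(n^{(1-3v)/(2+2v)})$.
\item[(c)] If $v=1/3$, then for each fixed $B$ the error $\mathcal R(n,B)$ is $\Omega(1/n)$ and $O(n^{-1}\log^4n)$.
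\end{enumerate}
\end{corollary}

\section{Conclusions}\label{sec:conclusions}

For Lipschitz losses, a strongly convex regularizer and budgets $B\le n/8$, we have determined up to a logarithmic factor how accurately a growing H\"older finite sum can be kept minimized. One universal method covers all degrees. Constant work per sample reaches the benchmark $1/n$ above degree $1/3$ and cannot reach it below.

Some logarithms remain open. We do not know the exact order at $v=1/3$, or whether a method ignorant of $v$ must lose a logarithm when $v<1/3$. Our upper bound also keeps a logarithm at $v=1$ when $B$ or $\kappa$ grows. The upper bound assumes that the losses do not react to the outputs. The lower bound concerns black-box losses in high dimension, so it does not exclude faster methods for particular losses or in low dimension.

\appendix
\section*{Appendix}

Throughout the proofs $G=\mu=1$. The letter $C$ denotes absolute constants that may change from line to line.

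\section{Proofs of the lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:rate}]
The function $\min\{\rho^2,\sigma^2(\rho)\}$ is the minimum of
\[
P_1=\rho^2,\qquad P_2=\frac{1}{nB\rho},\qquad P_3=\frac{\Lambda\rho^{\beta-1}}{nB^{1+\beta}},\qquad P_4=\frac{\Lambda\rho^{2\beta-1}}{nB}.
\]
Here $P_1$ is increasing, and $P_2$ and $P_3$ are nonincreasing. The function $P_4$ is increasing if $v>1/3$ and nonincreasing otherwise. The superlevel sets are intervals, and finitely many intervals have a common point if every two of them do. So the maximum over $\rho$ equals the least crossing value of an increasing function with a nonincreasing one.

The pairs $(P_1,P_2)$ and $(P_1,P_3)$ give the first two terms of~\eqref{eq:rate}. For $v\le1/3$, the pair $(P_1,P_4)$ gives $\chi_v$. For $v>1/3$, the pairs $(P_4,P_2)$ and $(P_4,P_3)$ give the two terms of $\chi_v$.

Taking $\rho=1/B$ and using~\eqref{eq:V} gives the lower bound $1/(nB^2)$. The last sentence of the lemma holds for each $P_i$ separately.
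\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:coco}]
Let $\gamma=\Lambda\delta^{\beta-1}$. By the weighted inequality of means,
\[
\frac{\kappa s^{1+v}}{1+v}=\frac{(\gamma s^2)^{\frac{1+v}2}\delta^{\frac{1-v}2}}{1+v}\le\frac{\gamma s^2}2+\frac\delta2\qquad(s\ge0).
\]
Hence~\eqref{eq:holder} gives $D_{g_i}(z,x)\le\frac\gamma2\|z-x\|^2+\frac\delta2$ for all $z$. With $\zeta=\nabla g_i(x)-\nabla g_i(y)$ and $z=x-\zeta/\gamma$,
\[
0\le D_{g_i}(z,y)=D_{g_i}(x,y)+\ip\zeta{z-x}+D_{g_i}(z,x)\le D_{g_i}(x,y)-\frac{\|\zeta\|^2}{2\gamma}+\frac\delta2 .
\]
Thus $\|\zeta\|^2\le\Lambda\delta^\beta(1+2D_{g_i}(x,y)/\delta)$. We also have $\|\zeta\|^2\le4$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $x_\tau^*$ be the minimizer of $f_\tau$. Strong convexity gives $\|x-x_\tau^*\|\le e_\tau(x)$. The function $\bar g_\tau-\bar g_{\tau'}$ is $d$-Lipschitz with $d=2(1-\tau'/\tau)$. Put $e=e_{\tau'}(x)$ and $s=\|x_\tau^*-x_{\tau'}^*\|$. Then
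\[
f_\tau(x)-f_\tau^*\le f_{\tau'}(x)-f_{\tau'}(x_\tau^*)+d(e+s)\le\tfrac12e^2-\tfrac12s^2+d(e+s)\le\tfrac12(e+d)^2 .
\]
This is the first claim. For the second, take $w=x_\tau^*$ if $e_\tau(x)\le R$. Otherwise take $w=x+(R/e_\tau(x))(x_\tau^*-x)$ and use convexity. Finally, $f_\tau(x_h)-f_\tau(y)\le\|y-x_h\|-\frac12\|y-x_h\|^2\le\frac12$ for all $y$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:da}]
Let $\Phi_k$ be the function minimized by $x_k$. It is $(\sqrt{S_{k-1}}/R)$-strongly convex, and the ball has diameter $2R$. So for $x$ in the ball,
\begin{equation}\label{eq:dastep}
\Phi_k(x)+\ip{\zeta_k}x\ge\Phi_k(x_k)+\ip{\zeta_k}{x_k}-c_k,
\end{equation}
where $c_k=0$ if $\zeta_k=0$, and otherwise
\[
c_k=\frac{R\|\zeta_k\|^2}{\max\{\|\zeta_k\|/2,\ 2\sqrt{S_{k-1}}\}}\le\frac{3R\|\zeta_k\|^2}{\|\zeta_k\|+2\sqrt{S_{k-1}}}\le3R\bigl(\sqrt{S_k}-\sqrt{S_{k-1}}\bigr).
\]
We have $\Phi_1=\psi_1$ and $\Phi_{k+1}\ge\Phi_k+\ip{\zeta_k}\cdot+\psi_{k+1}$. Apply~\eqref{eq:dastep} at $x=x_{k+1}$ for $k<K$, and at $x=w$ for $k=K$. Summing gives
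\[
\sum_k\bigl[\psi_k(x_k)+\ip{\zeta_k}{x_k}\bigr]-3R\sqrt{S_K}\le\Phi_K(w)+\ip{\zeta_K}w\le\sum_k\bigl[\psi_k(w)+\ip{\zeta_k}w\bigr]+\tfrac12R\sqrt{S_K}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

By Lemma~\ref{lem:rate}, we may assume that $B$ is a power of two, and we may replace $\eps_v(t,B)$ by $\eps:=\eps_v(n,B)$ for $n<t\le2n$. Suppose that a round $t\ge B$ is not served by an epoch. Then $t\le2n_0$, so $\eps_v(t,B)\ge(2n_0)^{-3}$. The output $x_h$ has error at most $1/2$, and there is nothing more to prove for this round.

\subsection{The schedule is feasible}

The windows of epoch $n$ lie in $(n/2,2n]$. Hence epochs that use slots of the same parity do not overlap. The windows of one level are disjoint, and each contains $nB\rho_\ell w_\ell/8=8K_\ell$ slots of that level. This is enough for a job. A job runs after time $\tau_I$ and calls only indices $i\le\lceil\tau_I\rceil$, which have arrived by then.

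Let $I=(s,s+n\rho_\ell]$ with $\ell\ge1$. Its parent has left endpoint $s'\in\{s,s-n\rho_\ell\}$, and the parent's job ends by time $s'-n\rho_\ell/2\le\tau_I$. The job of $I$ ends before time $s$. So every input and every output is ready when it is needed.

Fix $t\in(n,2n]$. Let $\tau_0<\dots<\tau_L$ be the times $\tau_I$ of the intervals containing $t$, and put $\tau_{-1}=0$. We have $\tau_\ell-\tau_{\ell-1}\le\frac32n\rho_\ell$ for $\ell\ge1$, and $t-\tau_L\le\frac32n\rho_L$. Therefore
\begin{equation}\label{eq:times}
n/2\le\tau_\ell\le2n,\qquad 1-\tau_{\ell-1}/\tau_\ell\le3\rho_\ell\quad(0\le\ell\le L),\qquad 1-\tau_L/t\le3\rho_L .
\end{equation}
From now on we consider only this chain of $L+1$ jobs.

\subsection{The effect of one job}

\begin{lemma}\label{lem:job}
Consider a job, possibly with random inputs $z_0,u'$. Let $P=e_\tau(z_0)$ and $b=u-\nabla\bar g_\tau(z_0)$, where $u$ is the vector of stage $j=1$. There are bounded random variables $\xi,Y\ge0$ such that
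\begin{align}
e_\tau(z_T)^2+2Y&\le\max\{P^2/16,\ P^2-60\rho P\}+128\rho\,(\xi+2\|b\|),\label{eq:job1}\\
\E\xi^2&\le3600\,\frac{V(\Delta/T)}K\Bigl(1+\frac{\E Y}\Delta\Bigr)\qquad\text{for every }\Delta>0.\label{eq:job2}
\end{align}
\end{lemma}

\begin{proof}
Write $g=\bar g_\tau$ and $f=f_\tau$. Let $w$ minimize $f$ on the ball $\|w-z_0\|\le R$. Number the inner steps $k=1,\dots,K$. For a step $k$ in stage $j$, put $D_k=D_g(z_{j-1},y_k)$ and $\psi_k=\alpha_j(\ip u\cdot+h)$. Let $\bar\zeta_k=\alpha_j(\nabla g(y_k)-\nabla g(z_{j-1}))$, which is the conditional mean of $\zeta_k$. We have
\begin{align*}
g(z_{j-1})&=g(y_k)+\ip{\nabla g(y_k)}{z_{j-1}-y_k}+D_k,\\
g(w)&\ge g(y_k)+\ip{\nabla g(y_k)}{w-y_k},\\
A_jh(y_k)&\le A_{j-1}h(z_{j-1})+\alpha_jh(x_k).
\end{align*}
Weight the first two lines by $A_{j-1}$ and $\alpha_j$, and use $A_{j-1}z_{j-1}+\alpha_jw-A_jy_k=\alpha_j(w-x_k)$. This gives
\[
A_jf(y_k)-A_{j-1}f(z_{j-1})-\alpha_jf(w)+A_{j-1}D_k\le\alpha_j\bigl[\ip{\nabla g(y_k)}{x_k-w}+h(x_k)-h(w)\bigr].
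\]
Either the job is exact and $b=0$, or it has only one stage. In both cases the right side equals
\[
\psi_k(x_k)-\psi_k(w)+\ip{\zeta_k}{x_k-w}+\ip{\zeta_k-\bar\zeta_k}{w-x_k}+\alpha_j\ip b{w-x_k}.
\]
Define
\[
Z=\sum_k\ip{\zeta_k-\bar\zeta_k}{w-x_k},\qquad \xi=\frac{4\sqrt{S_K}+|Z|/R}{mA_T},\qquad Y=\frac1{mA_T}\sum_kA_{j-1}D_k,
\]
where $j$ is the stage of $k$. Sum over $k$ and divide by $mA_T$. By convexity, $f(z_j)$ is at most the mean of $f(y_k)$ over stage $j$, so the left sides telescope. Lemma~\ref{lem:da} then yields
\[
f(z_T)+Y\le\frac1{A_T}f(z_0)+\Bigl(1-\frac1{A_T}\Bigr)f(w)+R(\xi+2\|b\|).
\]
Since $A_T\ge16$ and $f(w)\le f(z_0)$, we may replace $1/A_T$ by $1/16$. Lemma~\ref{lem:drift} gives $e_\tau(w)^2\le P(P-R)_+$. With $R=64\rho$ this proves~\eqref{eq:job1}.

The point $w$ is determined before the job starts, and $x_k$ is determined before $\zeta_k$ is drawn. Hence $Z$ is a sum of martingale differences, and $\E Z^2\le4R^2\,\E S_K$. It follows that $\E\xi^2\le36\,\E S_K/(mA_T)^2$. Next, $\alpha_j=18j-3\le15\sqrt{A_{j-1}}$. Lemma~\ref{lem:coco} with $\delta=\Delta/T$, averaged over the drawn index, gives
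\[
\E S_K\le900\,V(\Delta/T)\sum_kA_{j-1}\Bigl(1+\frac{T\,\E D_k}\Delta\Bigr)\le900\,V(\Delta/T)\,KA_T\Bigl(1+\frac{\E Y}\Delta\Bigr).
\]
As $m^2A_T\ge9K^2$, we obtain~\eqref{eq:job2}.
\end{proof}

\subsection{The chain of jobs}

We attach the index $\ell$ to the quantities $T,P,b,\xi,Y$ of job $\ell$. Fix a level $k\in\{0,\dots,L\}$. It is used only in the analysis. Put
\[
r=\rho_k,\qquad\Delta_\ell=\max\{\rho_\ell,r\}^2,\qquad\hat\sigma_\ell^2=\frac{V(\Delta_\ell/T_\ell)}{K_\ell},\qquad s_\ell^2=\sum_{j\le\ell}\hat\sigma_j^2 .
\]

\begin{lemma}\label{lem:chain}
There is an absolute constant $c_0\in(0,1]$ such that the condition
\begin{equation}\label{eq:condition}
\sum_{\ell=k}^L\rho_\ell s_\ell\le c_0r^2
\end{equation}
implies $\E[f_t(x_t)-f_t^*]\le300\,r^2$.
\end{lemma}

\begin{proof}
\emph{Step 1: a pathwise recursion.} Let $N_\ell$ be the value of $e_{\tau_\ell}$ at the output of job $\ell$, and let
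\[
X_\ell=(N_\ell^2-256\rho_\ell^2)_+,\qquad N_{-1}=X_{-1}=0 .
\]
By Lemma~\ref{lem:drift} and~\eqref{eq:times}, $P_\ell\le N_{\ell-1}+6\rho_\ell$. Abbreviate $N=N_{\ell-1}$ and $\rho=\rho_\ell$, so that $N^2\le1024\rho^2+X_{\ell-1}$. The maximum in~\eqref{eq:job1} is nondecreasing in $P\ge0$, so we may evaluate it at $P=N+6\rho$. Its first entry is then at most
\[
\bigl(\tfrac32N^2+108\rho^2\bigr)/16\le128\rho^2+X_{\ell-1}.
\]
Its second entry is $(N+6\rho)(N-54\rho)$. This is nonpositive if $N\le54\rho$, and otherwise it is at most $N^2-48\rho N\le X_{\ell-1}$. Hence
\begin{equation}\label{eq:recursion}
N_\ell^2+2Y_\ell\le128\rho_\ell^2+X_{\ell-1}+128\rho_\ell\,(\xi_\ell+2\|b_\ell\|).
\end{equation}
Let $W_\ell=\max_{j\le\ell}(\xi_j+2\|b_j\|)$. Then $X_\ell\le X_{\ell-1}+128\rho_\ell(W_\ell-\rho_\ell)_+$. For every $W\ge0$ we have
\[
\sum_j\rho_j(W-\rho_j)_+\le W\sum_{j:\rho_j<W}\rho_j\le2W^2 .
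\]
Using this for the levels up to $k$, we get
\begin{equation}\label{eq:excess}
X_\ell\le256\,W_{\min\{\ell,k\}}^2+128\sum_{k<j\le\ell}\rho_jW_j .
\end{equation}

\emph{Step 2: the gradient estimates.} For a sampled job $j$, let $\nu_j$ and $\nu_j'$ be the deviations of $u$ (line~3) and $u^+$ (line~10) from their conditional means. For an exact job, set both to zero. The vectors $\tau_0\nu_0,\tau_0\nu_0',\tau_1\nu_1,\tau_1\nu_1',\dots$ are martingale differences.

If job $j$ is exact, then $b_j=0$. Otherwise, by lines~3 and~10, $\tau_jb_j$ is the sum of these differences from the last exact job, or from the beginning, up to $\tau_j\nu_j$. It is therefore a difference of two values of the martingale. Doob's inequality and~\eqref{eq:times} give
\begin{equation}\label{eq:doob}
\E\max_{j\le\ell}\|b_j\|^2\le C\Bigl(\sum_{j\le\ell}\E\|\nu_j\|^2+\sum_{j<\ell}\E\|\nu_j'\|^2\Bigr).
\end{equation}
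Let job $j$ be sampled, so that $T_j=1$. By~\eqref{eq:times} and~\eqref{eq:V},
\begin{equation}\label{eq:nu}
\E\|\nu_j\|^2\le9\rho_j^2/K_j\le9\hat\sigma_j^2 .
\end{equation}
To bound $\nu_j'$, let $x^*$ minimize $f_{\tau_j}$. Since the losses are finite everywhere, the sum rule provides $q_i\in\partial g_i(x^*)$ whose mean, for $i$ drawn from $(0,\tau_j]$, lies in $-\partial h(x^*)$. With these subgradients, the mean of $D_{g_i}(x,x^*)$ is at most $e_{\tau_j}(x)^2/2$. Now use
\[
\|\nabla g_i(z_T)-\nabla g_i(z_0)\|^2\le2\|\nabla g_i(z_T)-q_i\|^2+2\|\nabla g_i(z_0)-q_i\|^2
\]
and Lemma~\ref{lem:coco} with $\delta=\Delta_j$. This gives
\begin{equation}\label{eq:nuprime}
\E\|\nu_j'\|^2\le C\hat\sigma_j^2\Bigl(1+\frac{\E[N_j^2+P_j^2]}{\Delta_j}\Bigr).
\end{equation}

\emph{Step 3: induction.} Condition~\eqref{eq:condition} implies $s_k\le c_0r$. It also implies $\rho_js_j\le\Delta_j$ for all $j$: for $j\le k$ because $s_j\le r\le\rho_j$, and for $j>k$ directly.

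We show by induction that $\E X_\ell\le r^2$. Assume this for all indices below $\ell$. Then $\E N_j^2\le257\Delta_j$ and $\E P_j^2\le C\Delta_j$ for $j<\ell$. By~\eqref{eq:doob}--\eqref{eq:nuprime},
\[
\E\max_{i\le j}\|b_i\|^2\le Cs_j^2\qquad(j\le\ell).
\]
Let $j\le\ell$ and $d_j=(\E\xi_j^2)^{1/2}<\infty$. Taking expectations in~\eqref{eq:recursion} gives
\[
\E Y_j\le C(\Delta_j+\rho_js_j+\rho_jd_j)\le C(\Delta_j+\rho_jd_j).
\]
Insert this into~\eqref{eq:job2} with $\Delta=\Delta_j$, and use $\rho_j\hat\sigma_j\le\Delta_j$. We get $d_j^2\le C\hat\sigma_j^2+C\hat\sigma_jd_j$, so $d_j\le C\hat\sigma_j$. Therefore $\E W_j^2\le Cs_j^2$ for all $j\le\ell$, and~\eqref{eq:excess} yields
\[
\E X_\ell\le C\Bigl(s_k^2+\sum_{j>k}\rho_js_j\Bigr)\le C(c_0^2+c_0)r^2 .
\]
The last constant $C$ depends neither on $\ell$ nor on $c_0\le1$. Choosing $c_0$ with $C(c_0^2+c_0)\le1$ completes the induction.

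Finally, $e_t(x_t)\le N_L+6\rho_L$ and $\rho_L\le r$. So $\E[f_t(x_t)-f_t^*]\le\E N_L^2+36r^2\le293\,r^2$.
\end{proof}

\subsection{Choice of the level $k$}

Put $\omega_j=64/w_j$ and $\theta_j=\min\{1,\rho_j/r\}$. Then
\begin{equation}\label{eq:omega}
1\le\omega_j\le512\min\{L+1,\ (1+|j-\ell^*|)^2\}.
\end{equation}
With $\hat\rho=\max\{\rho_j,r\}$, we have $K_j=(\theta_j/\omega_j)\,nB\hat\rho$ and $T_j\ge(\theta_j/\omega_j)\max\{1,B\hat\rho\}$. So~\eqref{eq:V} gives
\[
\hat\sigma_j^2\le(\omega_j/\theta_j)^{1+\beta}\,\sigma^2(\hat\rho).
\]
Also $s_\ell\le s_k+\sum_{k<j\le\ell}\hat\sigma_j$ for $\ell\ge k$. Hence the left side of~\eqref{eq:condition} is at most $2rs_k+2\sum_{j>k}\rho_j\hat\sigma_j\le2r\,\Gamma_k$, where
\[
\Gamma_k:=\Bigl(\sum_{j\le k}\omega_j^2\sigma^2(\rho_j)\Bigr)^{1/2}+\sigma(\rho_k)\sum_{k<j\le L}\omega_j\,2^{-(1-\beta)(j-k)/2}.
\]
Suppose that a number $A\ge1$ satisfies
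\begin{equation}\label{eq:A}
\Gamma_k\le A\sqrt\eps\qquad\text{whenever }\rho_k\ge\sqrt\eps,
\end{equation}
and that $2A\sqrt\eps/c_0\le1$. Let $r=2^{-k}$ be the smallest number of this form with $r\ge2A\sqrt\eps/c_0$. Then $k\le L$, because $\sqrt\eps\ge1/(B\sqrt n)\ge\rho_L$. Condition~\eqref{eq:condition} holds, and Lemma~\ref{lem:chain} gives
\begin{equation}\label{eq:final}
\E[f_t(x_t)-f_t^*]\le\min\{300,\ CA^2\eps\}.
\end{equation}

\emph{The general bound.} By Lemma~\ref{lem:rate} and continuity, $\sigma^2(\rho)\le\eps$ for all $\rho\ge\sqrt\eps$. By~\eqref{eq:omega}, inequality~\eqref{eq:A} therefore holds with $A=1024(L+1)^2$. Since $\eps\le n^{-2/3}$ and $L\le\frac32\log_2n+2$, we have $2A\sqrt\eps/c_0\le1$ when $n_0$ is large. This proves~\eqref{eq:upper}. It also shows that the expected error never exceeds $300$.

\emph{Part (b).} Let $v\notin\{1/3,1\}$ and $\gamma=\min\{|2\beta-1|,1-\beta\}>0$. As a function of $\log\rho$, the function $\log\sigma^2$ is concave and piecewise linear. Its slopes are among $-1$, $2\beta-1$ and $\beta-1$, all of absolute value at least $\gamma$. Let $\rho^\circ$ maximize $\sigma^2$ on $[\sqrt\eps,\infty)$. Then $\rho_L\le\rho^\circ\le1$, and
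\[
\sigma^2(\rho)\le\eps\,\min\{\rho/\rho^\circ,\ \rho^\circ/\rho\}^{\gamma}\qquad(\rho\ge\sqrt\eps).
\]
Choose the focus so that $\rho_{\ell^*}$ is within a factor $2$ of $\rho^\circ$. Then $\sigma^2(\rho_j)\le2\eps\,2^{-\gamma|j-\ell^*|}$ whenever $\rho_j\ge\sqrt\eps$.

In the first sum of $\Gamma_k$, use $\omega_j\le512(1+|j-\ell^*|)^2$. In the second, use $\omega_j\le512(1+|k-\ell^*|)^2(1+j-k)^2$. Each polynomial factor is multiplied by a geometrically decaying one. So~\eqref{eq:A} holds with $A$ depending only on $v$. If $2A\sqrt\eps/c_0\le1$, apply~\eqref{eq:final}. Otherwise the bound $300$ is already at most $CA^2\eps$.

\emph{Part (a).} Now $1/2<\beta<1$. The function $\sigma^2$ increases up to $\rho_c=\min\{1/B,\Lambda^{-1/(2\beta)}\}$ and decreases afterwards. So $\rho^\circ=\max\{\sqrt\eps,\rho_c\}$. We have
\[
\frac1{\Lambda B}\le\rho_c\le\frac1B,\qquad\eps\le\sigma^2(\rho_c)\le\frac\Lambda{nB}\le\frac{2\Lambda}{B^2}.
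\]
Thus the default value $\rho_{\ell^*}=1/B$ is within a factor $2\Lambda$ of $\rho^\circ$. The argument for (b) applies, with $A$ depending on $v$ and $\kappa$. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Round $B$ up to a power of two. This keeps $B\le n/8$ and changes $\eps:=\eps_v(n,B)$ by a factor of at most $4$. We may assume that the method is defined, and respects its limit on calls, for every sequence of oracle answers.

\subsection{Parameters}

\begin{lemma}\label{lem:parameters}
There is a number $\rho\in[1/n,1/2]$ of the form $2^{-i}$ with the following property. Put $K=8nB\rho$, $m=\min\{K,n\}$ and $T=K/m$. Then there are $a\ge\rho/128$ and $b,\eta>0$ such that
\begin{gather}
1/K\le b^2\le1/T,\qquad4ab\le\rho,\qquad8\eta T\le b\rho,\qquad2m\eta T(T-1)\le a,\label{eq:par1}\\
16a^2\le V(a\eta),\qquad a^2/K\ge2^{-41}\eps.\label{eq:par2}
\end{gather}
\end{lemma}

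\begin{proof}
Let $\rho_0$ maximize $\Theta(\rho):=\min\{\rho^2,\sigma^2(\rho)\}$. Since $\sigma^2$ is nonincreasing on $[1/B,\infty)$, a maximizer above $1/B$ can be moved to $\max\{1/B,\sqrt\eps\}$. So we may assume that
\begin{equation}\label{eq:rho0}
\rho_0\le1,\qquad\text{and}\qquad\rho_0\le1/B\ \text{ or }\ \sigma^2(\rho_0)\ge\rho_0^2 .
\end{equation}
We may also assume $\rho_0\ge1/n$. Indeed, suppose that $\rho_0<1/n$. Then $\eps<n^{-2}$, and $\sigma^2(1/n)$ is the minimum of $1/B$ and $\Lambda n^{-2\beta}/B$. The first number exceeds $\eps$. The second is at least $\sigma^2(\rho_0)$ if $\beta\ge1/2$, and at least $n^{-2}$ if $\beta<1/2$. So $1/n$ is a maximizer too.

Let $\rho$ be the larger of $1/n$ and the largest number $2^{-i}$ not exceeding $2^{-11}\rho_0$. Then $2^{-12}\rho_0\le\rho\le\rho_0$. By~\eqref{eq:V}, $\sigma^2(\rho)\ge(\rho/\rho_0)\sigma^2(\rho_0)$. Hence $\Theta(\rho)\ge2^{-24}\eps$.

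\emph{Case $8B\rho\le1$.} Here $T=1$. Take
\[
b^{-2}=\min\{K,\ V(\rho^2)/\rho^2\}\ge1,\qquad a=\frac\rho{128b},\qquad\eta=\frac{b\rho}8 .
\]
Then~\eqref{eq:par1} holds, and $V(a\eta)=V(2^{-10}\rho^2)\ge2^{-10}\rho^2/b^2=16a^2$. Also
\[
a^2/K=2^{-14}\min\{\rho^2,\ V(\rho^2)/K\}\ge2^{-17}\Theta(\rho).
\]

\emph{Case $8B\rho>1$.} Here $m=n$ and $T=8B\rho$. Since $\rho>1/n$, we have $\rho_0\ge2^{11}\rho>1/B$. By~\eqref{eq:rho0}, $\sigma^2(\rho)\ge\rho\rho_0\ge2^{11}\rho^2$. Take
\[
b=K^{-1/2},\qquad a=\frac\rho{4b},\qquad\eta=\frac{b\rho}{8T}.
\]
Then~\eqref{eq:par1} holds, because $2KT\eta=a$. Moreover $a^2/K=\rho^2/16$, and
\[
V(a\eta)=V\Bigl(\frac\rho{256B}\Bigr)\ge\frac{nB\rho\,\sigma^2(\rho)}{256}=\frac{K\sigma^2(\rho)}{2^{11}}\ge K\rho^2=16a^2 .\qedhere
\]
\end{proof}

Put $J=1/(2\rho)$ and $\delta=n^{-14}$. We have $n\ge8$, $T,J\le n/2$, $K\le n^2/2$ and $1/(128n)\le a\le1/4$. Consequently
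\begin{equation}\label{eq:delta}
2\delta T\sqrt{1+JT}\le\tfrac14,\qquad\delta\sqrt K\le1,\qquad2\delta K\le a^2/(2048K).
\end{equation}

\subsection{The random instance}

We use \emph{hidden vectors} $k_j$ and $u_{j,q,l}$, for $1\le j\le J$, $1\le q\le m$ and $1\le l\le T$. There are $J(K+1)\le n^2$ of them. Each has its own block of $4n^4\delta^{-2}$ coordinates, and is an independent, uniformly random standard basis vector of that block. So the hidden vectors are orthonormal, and $p=n^{O(1)}$.

For a vector $y$ of any length, let
\[
S(y)=\max_{\pi}\Bigl\{\ip\pi y-\frac\eta2\|\pi\|^2\Bigr\},
\]
where $\pi$ ranges over the probability vectors. The function $S$ is convex and nondecreasing in each entry. Its gradient is the maximizer, which is the projection of $y/\eta$ onto the simplex. So $\nabla S$ is $(1/\eta)$-Lipschitz. A probability vector $\pi$ is the maximizer exactly when, for some number $\vartheta$,
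\begin{equation}\label{eq:kkt}
y_i-\eta\pi_i\le\vartheta\ \text{ for all }i,\qquad\text{with equality whenever }\pi_i>0 .
\end{equation}
This gives a \emph{deletion rule}. If some entries are deleted, and each of them lies at least $\eta$ below a retained entry, then the value and the maximizer (extended by zeros) do not change. Indeed, the multiplier $\vartheta$ of the reduced problem is at least $y_i-\eta$ for every retained $i$.

Let $\varpi(x)=\sqrt{1+\|x\|^2}$. Define $\varphi_q(x)=aS(y^q(x))$, where $y^q(x)$ has the $1+JT$ entries
\[
y_0^q(x)=2\delta T\varpi(x),\qquad y_{j,l}^q(x)=b\ip{k_j}x-\ip{u_{j,q,l}}x-l\eta+2\delta(T-l)\varpi(x).
\]
The first $n$ losses are $n/m$ copies of each of $\varphi_1,\dots,\varphi_m$. The next $n$ rounds form $J$ \emph{phases}. Phase $j$ consists of $n\rho$ copies of $-\ip{k_j}x$, followed by $n\rho$ copies of $\ip{k_j}x$.

We check that these losses are admissible. This is clear for the linear ones. Each entry of $y^q$ is convex and has gradient of norm at most $2$. So $\varphi_q$ is convex, and $\|\nabla\varphi_q\|\le2a\le1$.

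For fixed $j$, the vectors $bk_j-u_{j,q,l}$ have a Gram matrix of norm $1+b^2T\le2$. Vectors with different $j$ are orthogonal. By~\eqref{eq:delta}, the Jacobian of $y^q$ therefore has norm at most $\sqrt2+\frac14\le\sqrt3$. Since $\nabla\varpi$ is $1$-Lipschitz and $\eta\le1$, the gradient $\nabla\varphi_q$ is Lipschitz with constant $a(3/\eta+2\delta T)\le4a/\eta$. Hence
\[
\|\nabla\varphi_q(x)-\nabla\varphi_q(x')\|\le4a\min\{1,\|x-x'\|/\eta\}\le4a\eta^{-v}\|x-x'\|^v .
\]
By~\eqref{eq:par2}, $(4a)^{1+v}\le\kappa(a\eta)^v$. So $4a\eta^{-v}\le\kappa$, as required.

\subsection{The objective in the middle of a phase}

Let $t_j=n+(2j-1)n\rho$ and $\lambda=t_j/n\in[1,2]$. The linear losses of earlier phases cancel. Thus $f_{t_j}=F/\lambda$, where
\[
F(x)=\frac1m\sum_q\varphi_q(x)-\rho\ip{k_j}x+\frac\lambda2\|x\|^2 .
\]
Let $F^0$ be the same function with $\delta$ replaced by $0$ in the entries $y^q$. Put
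\[
\theta=\frac a{\lambda m},\qquad\pi_l=\frac1T+\frac\eta{\eta+\theta}\Bigl(\frac{T+1}2-l\Bigr),\qquad
x^0=\frac{\rho-ab}\lambda\,k_j+\theta\sum_{q,l}\pi_lu_{j,q,l}.
\]
The numbers $\pi_l$ sum to $1$. The last inequality in~\eqref{eq:par1} gives $\pi_l\ge1/(2T)$.

We claim that $x^0$ minimizes $F^0$. With $\delta=0$, for all $q$ and $l$,
\[
y_{j,l}^q(x^0)-\eta\pi_l=\frac{b(\rho-ab)}\lambda-\frac{\eta+\theta}T-\frac{\eta(T+1)}2=:\vartheta .
\]
By~\eqref{eq:par1}, we have $a/K\le ab^2\le b\rho/4$ and $4\eta T\le b\rho/2$. Hence
\[
\lambda\vartheta\ge b\rho-ab^2-a/K-4\eta T\ge0 .
\]
All other entries of $y^q(x^0)$ are nonpositive. So by~\eqref{eq:kkt}, $\nabla S$ puts weight $\pi_l$ on the entry $(j,l)$ and no weight elsewhere. Substituting gives $\nabla F^0(x^0)=0$, which proves the claim. In particular $\|x^0\|\le(\rho+2a)/\lambda\le1$.

We have $F^0\le F\le F^0+2a\delta T\varpi$, and $F^0$ is $\lambda$-strongly convex. Therefore
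\begin{equation}\label{eq:gap}
f_{t_j}(x)-f_{t_j}^*\ge\tfrac12\|x-x^0\|^2-\delta T\quad\text{for all }x,\qquad\text{and}\qquad\ip{u_{j,q,l}}{x^0}\ge\frac a{4K}.
\end{equation}

\subsection{What the method can learn}

We first run the method against an \emph{ideal oracle}, which discloses hidden vectors by the following rules.
\begin{itemize}
\item At the start of phase $j$, it discloses $k_j$.
\item Suppose that a copy of $\varphi_q$ is called during phase $j$. After the query point has been chosen, the oracle discloses the first undisclosed vector among $u_{j,q,1},\dots,u_{j,q,T}$, if there is one.
\item At the end of phase $j$, it discloses all remaining vectors $u_{j,q,l}$.
\end{itemize}
It answers a call to $\varphi_q$ after deleting the entries of $y^q$ that contain an undisclosed vector. Calls to the linear losses are answered truthfully.

The answers, and the choice of the next vector to disclose, depend only on the disclosed vectors and the method's randomness. Given the history, the undisclosed vectors therefore remain independent and uniform.

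Let $\mathcal G$ be the following event. Every query point $x$, and each of the $J$ outputs $x=x_{t_j}$, satisfies $|\ip ex|\le\delta\|x\|$ for all hidden vectors $e$ that are undisclosed when $x$ is chosen. At most $\delta^{-2}$ coordinates of a point $x$ exceed $\delta\|x\|$ in absolute value. There are at most $2nB+J\le n^2$ points and at most $n^2$ hidden vectors. A union bound gives $\Pr(\mathcal G)\ge3/4$.

On $\mathcal G$, all ideal answers are the true answers. To see this, consider a deleted entry $(j,l)$ in a call to $\varphi_q$ at $x$.
\begin{itemize}
\item If phase $j$ has not started, then $y_{j,l}^q(x)\le2\delta\varpi(x)-\eta+2\delta(T-1)\varpi(x)=y_0^q(x)-\eta$.
\item Otherwise phase $j$ is in progress, and this call has disclosed $u_{j,q,l'}$ for some $l'<l$. Both $u_{j,q,l}$ and $u_{j,q,l'}$ were undisclosed when $x$ was chosen. So $y_{j,l}^q(x)\le y_{j,l'}^q(x)-\eta$.
\end{itemize}
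In both cases the deletion rule applies. Hence the ideal run and the real run coincide on $\mathcal G$.

In the ideal run, some phase $j$ contains at most $2nB/J=K/2$ calls in expectation. Fix this $j$. Let $H$ be the number of vectors $u_{j,q,l}$ still undisclosed when $x=x_{t_j}$ is output. Then $H\le K$ and $\E H\ge K/2$, so $\E[H\mathbf 1_{\mathcal G}]\ge K/4$.

Let $\Pi$ be the orthogonal projection onto the span of these $H$ vectors. On $\mathcal G$,
\[
\|\Pi x\|\le\delta\sqrt K\|x\|\le\delta\sqrt K+\|x-x^0\|,
\qquad\text{so}\qquad
\frac{a\sqrt H}{4K}\le\|\Pi x^0\|\le2\|x-x^0\|+\delta\sqrt K .
\]
Square this and use~\eqref{eq:gap}. On $\mathcal G$ we obtain
\[
f_{t_j}(x)-f_{t_j}^*\ge\frac{Ha^2}{256K^2}-\frac{\delta^2K}8-\delta T\ge\frac{Ha^2}{256K^2}-2\delta K .
\]
Outside $\mathcal G$, the error of the real run is nonnegative. By~\eqref{eq:delta} and~\eqref{eq:par2}, its expectation is at least
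\[
\frac{a^2}{1024K}-2\delta K\ge\frac{a^2}{2048K}\ge2^{-52}\eps .
\]
This is an average over the hidden vectors, so the same bound holds for one fixed choice of them. \qed

\section{Proof of Corollary~\ref{cor:threshold}}

For fixed $\kappa$ and $B$, formula~\eqref{eq:rate} has order $1/n$ if $v\ge1/3$, and order $n^{-2(1+v)/(3-v)}$ if $v<1/3$. Theorem~\ref{thm:lower} gives all the lower bounds for fixed $B$. Theorem~\ref{thm:upper} gives the upper bounds for $v<1$. If $v=1$, a $G$-Lipschitz loss also satisfies~\eqref{eq:holder} with degree $1/2$ and constant $\sqrt{2GM_1}$. So part (a) of Theorem~\ref{thm:upper} applies in this case too.

It remains to find the least budget when $v<1/3$. For $B\le n/8$, the two theorems give $\mathcal R(n,B)=\Theta(\eps_v(n,B))$. The three terms of~\eqref{eq:rate} are decreasing powers of $B$. They reach order $1/n$ when $B$ has order
\[
n^{1/2},\qquad n^{\frac{1-v}{2(1+3v)}},\qquad n^{\frac{1-3v}{2(1+v)}},
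\]
respectively. The last is the smallest, since $(1-3v)(1+3v)\le(1-v)(1+v)$, and it is $o(n)$. \qed

\section{Some applications}

We consider strongly regularized versions of the two examples in~\cite{shiliu}.

\subsection{Continual Steiner problem}

Let $g_i(x)=\|x-c_i\|$, where the sites $c_i$ open in an arbitrary fixed order, and let $h(x)=\frac\mu2\|x\|^2$. Then $G=1$, $v=0$ and $\kappa=2$. Line~5 of Algorithm~\ref{alg:job} is a projection onto a ball. With $B$ calls per new site, CUG maintains a center whose expected error is $\widetilde O(\mu^{-1}(tB)^{-2/3})$ for all $t\ge B$.

\subsection{Continual robust elastic net}

Let $g_i(x)=\psi(\ip{a_i}x-b_i)$ with $\|a_i\|\le1$, where $\psi'(s)=\sign(s)\min\{|s|,1\}^{q-1}$ and $1<q\le2$. This is the loss $|s|^q/q$ with linear tails. Let $h(x)=\frac\mu2\|x\|^2+\lambda\|x\|_1$. Then $G=1$ and $v=q-1$, and one may take $M_v=2$.

For fixed $\mu$ and every $q>4/3$, CUG with one gradient per observation keeps the expected error on all $t$ observations at $O(1/t)$. The method does not need to know $q$.

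\end{document}
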